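# Tilt-Stable Minimizers That Repel a Generalized Newton Algorithm in Smooth Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Sarabi established local superlinear convergence of a second subderivative-based Newton algorithm to tilt-stable minimizers of nondegenerate nonlinear programs and raised the issue of weakening nondegeneracy. We construct a program in $\mathbb R^8$ with a convex quadratic objective, eight convex $\mathcal C^\infty$ inequality constraints, and a Slater point, whose unique minimizer is tilt-stable and *repels* this algorithm. For each sufficiently small regularization parameter there is a ball around the minimizer with the following property. From every starting point in the ball, except those whose proximal point is already the minimizer, the iterates enter a cycle that is not contained in the ball. The exceptional points lie in a three-dimensional subspace. The same behavior occurs in every non-quasianalytic Denjoy–Carleman class given by a strongly log-convex sequence, with a convex feasible set described by possibly nonconvex constraints satisfying the Mangasarian–Fromovitz condition. Together with known results on tame mappings, this shows that, among such classes, the latter condition can replace nondegeneracy in nonlinear programming exactly in the quasianalytic ones.

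**Key words.** Generalized Newton method, tilt-stable minimizers, degenerate constraints, semismoothness\*, Denjoy–Carleman classes.

**Mathematics Subject Classification.** 90C31, 49J52, 49M15, 26E10

## 1 Introduction

The local theory of Newton methods for nonsmooth equations, initiated by Kummer [11] and by Qi and Sun [15], rests on regularity of the solution and on semismoothness. Fukushima and Qi [5] applied it to convex minimization through the Moreau envelope. Mordukhovich and Sarabi [12] extended this approach to tilt-stable minimizers of continuously prox-regular functions. In particular, they designed a Newton algorithm for the problem

$$\text{minimize }\ \psi(x)\quad\text{subject to}\quad f(x)\in\Theta, \tag{1.1}$$

where $\psi$ and $f$ are $\mathcal C^2$-smooth and $\Theta$ is closed and convex. Each iteration computes a proximal point with a fixed parameter $r>0$ and then minimizes a model built from the second subderivative at that point.

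Suppose that $\Theta$ is polyhedral. By [12, Theorem 7.6], the algorithm converges locally and superlinearly, for all small $r$, to any tilt-stable minimizer at which the constraints are *nondegenerate*. For inequality constraints this means linear independence of the active gradients. Nondegeneracy serves to transfer the semismooth\* property of Gfrerer and Outrata [6] from the normal cone mapping of $\Theta$ to that of the feasible set. It is pointed out at the end of [12] that such a chain rule under a weaker qualification condition would improve the theorem.

Several results support this possibility. Pang and Ralph [13] showed that projections onto smooth convex inequality systems are piecewise smooth under the constant rank condition. Benko [1] derived directional semismoothness\* from directional nondegeneracy. Bolte, Daniilidis, and Lewis [2] proved that all locally Lipschitzian tame mappings are semismooth.

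On the negative side, Kummer [11] constructed a Lipschitzian function on the line for which Newton's method alternates from almost all starting points; see also [8] and the different example in [12, Example 4.5]. These examples prescribe an oscillating derivative directly rather than obtaining it from smooth constraints. Chen, Ma, and Sun [4] showed that projections onto slices of semidefinite cones have no common positive order of semismoothness. Those projections are nevertheless semismooth.

In this paper we show that, without nondegeneracy, the conclusion of [12, Theorem 7.6] can be reversed. Our example is a convex program with $\mathcal C^\infty$ data and a Slater point. For *all* small $r$, *every* nearby starting point that is not mapped to the solution by the first proximal step leads to a cycle. However close to the solution the sequence starts, it returns infinitely often to a distance that depends only on $r$. Hence neither a generic starting point nor a generic small parameter restores local convergence. We also determine how much regularity of the data excludes this behavior: on the Denjoy–Carleman scale, the dividing line is quasianalyticity.

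The construction has two parts. First, replacing a constraint $g(x)\le t$ by $g(x)\pm\sigma(x)\le t$, with $\sigma$ arbitrarily small, confines the Newton step to a tangent hyperplane of $\{\sigma=0\}$ whenever both new constraints have positive multipliers. We arrange such hypersurfaces so that two steps multiply the error by about $100$, for a whole interval of parameters $r$. This happens only on a very thin set. Second, we add quadratic and affine pieces that steer all other iterates into that set.

The use of affine pieces to send open sets to prescribed points goes back to Kummer's example. Accumulating faces underlie the nondifferentiable projections of Kruskal [10] and Shapiro [18], and nested convex sets are the basic tool in the counterexamples of Bolte and Pauwels [3].

Section 2 recalls the algorithm and the known facts that we use. Section 3 constructs the program, and Section 4 classifies its Newton steps. Section 5 proves that the minimizer is repelling. Section 6 gives the characterization by quasianalyticity.

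We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbb B_\delta(x)$ for closed balls, and $\delta_\Omega$, $T_\Omega$, $N_\Omega$ for the indicator function, tangent cone, and normal cone of a set $\Omega$.

## 2 Definitions and Preliminaries

Associate with (1.1) the set $\Omega:=f^{-1}(\Theta)$ and the function $\varphi:=\psi+\delta_\Omega$. Following Poliquin and Rockafellar [14], call $\bar x$ a *tilt-stable local minimizer* if, for some $\gamma>0$, the mapping

$$v\mapsto\operatorname{argmin}\{\varphi(x)-\langle v,x\rangle\mid x\in\mathbb B_\gamma(\bar x)\}$$

is single-valued and Lipschitz continuous around $0$, with value $\bar x$ at $0$. The proximal mapping and the second subderivative are

$$P_r\varphi(x):=\operatorname*{argmin}_p\Big\{\varphi(p)+\frac{\|p-x\|^2}{2r}\Big\},\qquad \mathrm d^2\varphi(p,v)(w):=\liminf_{\tau\downarrow0,\ w'\to w}\frac{\varphi(p+\tau w')-\varphi(p)-\tau\langle v,w'\rangle}{\tau^2/2}.$$

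The optimal value of the first problem is the Moreau envelope $e_r\varphi(x)$. As in [12], a nonconvex $\varphi$ is first restricted to a small closed box around $\bar x$. We study [12, Algorithm 7.2], which can be written as follows.

**Algorithm 2.1 (Newton method based on second subderivatives).** Fix $r>0$ and $x_0$, and set $j:=0$.

**Step 1:** Stop if $0\in\partial\varphi(x_j)$.

**Step 2:** Put $p_j:=P_r\varphi(x_j)$ and $v_j:=(x_j-p_j)/r$. Find a stationary point $w_j$ of

$$w\mapsto\langle v_j,w\rangle+\tfrac12\mathrm d^2\varphi(p_j,v_j)(w).$$

**Step 3:** Put $x_{j+1}:=p_j+w_j$, increase $j$ by one, and return to Step 1.

**Definition 2.2 (repelling minimizers).** A minimizer $\bar x$ *repels* Algorithm 2.1 with parameter $r$ if there is $\delta>0$ with the following property. For every $x_0\in\mathbb B_\delta(\bar x)$ with $P_r\varphi(x_0)\ne\bar x$, the algorithm generates a unique infinite sequence, this sequence is eventually periodic, and its cycle contains a point outside $\mathbb B_\delta(\bar x)$.

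The algorithm depends only on $\psi$ and $\Omega$, so any local description of $\Omega$ can be used to compute its steps. Suppose that $\Omega$ is given near $p$ by finitely many $\mathcal C^2$ inequalities $f_i\le0$ satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ). For $v\in\partial\varphi(p)$, the multiplier set

$$\Lambda:=\Big\{\lambda\ge0\ \Big|\ v=\nabla\psi(p)+\sum_i\lambda_i\nabla f_i(p),\ \ \lambda_if_i(p)=0\text{ for all }i\Big\}$$

is nonempty, convex, and compact. By [16, Theorem 13.14] or [12, Proposition 7.1],

$$\mathrm d^2\varphi(p,v)(w)=\max_{\lambda\in\Lambda}\Big\langle\Big(\nabla^2\psi(p)+\sum_i\lambda_i\nabla^2f_i(p)\Big)w,w\Big\rangle+\delta_{\mathcal K}(w), \tag{2.1}$$

where $\mathcal K:=T_\Omega(p)\cap\{v-\nabla\psi(p)\}^\perp$. For any $\lambda\in\Lambda$, the cone $\mathcal K$ is described by $\langle\nabla f_i(p),w\rangle\le0$ for the active constraints, with equality whenever $\lambda_i>0$.

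Finally, call a sequence $M=(M_j)$ *strongly log-convex* if $M_0=1$ and $M_j/j!$ is nondecreasing and log-convex. The *Denjoy–Carleman class* $\mathcal C^M$ consists of the smooth functions that satisfy $|\partial^\alpha f|\le A^{|\alpha|+1}M_{|\alpha|}$ on each compact set, with some $A>0$ depending on that set. It is *quasianalytic* if $\sum_jM_j/M_{j+1}=\infty$. The choice $M_j=j!$ gives the analytic functions. The choice $M_j=(j!)^s$ with $s>1$ gives the non-quasianalytic Gevrey classes.

We use three known facts.

* **(F1)** If $\mathcal C^M$ is quasianalytic, the restrictions of its members to compact boxes are definable in a single o-minimal expansion of the real field [17].
* **(F2)** A locally Lipschitzian mapping definable in such a structure is semismooth [2].
* **(F3)** Suppose that $\mathcal C^M$ is not quasianalytic. Let $\mathcal C^{(M)}$ consist of the smooth functions for which $\sup_\alpha|\partial^\alpha f|/(A^{|\alpha|}M_{|\alpha|})$ is locally bounded for *every* $A>0$. This algebra contains the analytic functions. It also contains a $[0,1]$-valued cutoff for every compact subset of an open set; see [9] and [7, Sections 1.3 and 1.4].

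## 3 Construction of the Program

Write $x=(x',x'',\xi)\in\mathbb R^3\times\mathbb R^3\times\mathbb R$, with blocks $x'=(y_1',y_2',z')$ and $x''=(y_1'',y_2'',z'')$. Let $e$ be the unit vector of the coordinate $\xi$, and put $\underline x:=x-\xi e$. With $\nu:=10^{-4}$, define positive-definite matrices by

$$H_0:=\begin{pmatrix}1&0&1\\0&2&2\\1&2&3+\nu^2\end{pmatrix},\qquad H:=\operatorname{diag}(H_0,H_0,1).$$

Put $[x,w]:=\langle Hx,w\rangle$ and $|x|:=[x,x]^{1/2}$, and use the same notation for single blocks. Thus

$$|(y_1,y_2,z)|^2=(y_1+z)^2+2(y_2+z)^2+\nu^2z^2.$$

A *least point* of a set is a minimizer of $|\cdot|$ over that set. Define

$$K:=\{x\mid z'\ge0,\ z''\ge0\},\qquad Y:=\{x\mid z'=z''=0\},\qquad \Pi_r:=(I+rH+N_K)^{-1}\quad(r\ge0).$$

The mappings $\Pi_r$ are nonexpansive, positively homogeneous, and act blockwise. The mapping $\Pi_0$ is the Euclidean projection onto $K$. For $r>0$, the point $\Pi_rx$ minimizes $|u|^2+\|u-x\|^2/r$ over $K$. Let $\lambda_H$ be the least eigenvalue of $H$. Comparison with $u=x/(1+r\lambda_H)$ gives

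$$|\Pi_rx|\le(1+r\lambda_H)^{-1/2}|x|\quad\text{for all }x\in K. \tag{3.1}$$

We first define the two hypersurfaces that will enlarge the error. Put

$$a_0:=\big((9,9,0),0,9\big),\quad a_1:=\big((9,9,-9-9\nu),0,0\big),\quad b:=900(1,1,-1-\nu),\quad m:=(-1,-1,0).$$

Note that $a_0\in Y$ and $|a_0|=18$. For $r$ near $0$, let

$$c(r):=\Big(\frac9{1+r},\frac9{1+2r},0\Big),\qquad \gamma(r):=\frac{|b|^2}{[b,(I+rH_0)^{-1}m]}.$$

Let $n(r)$ be the least point of the line $c(r)+\mathbb R\dot c(r)$. Direct calculation gives

$$n(0)=(4,-1,0),\qquad|n(0)|^2=18,\qquad|m|^2=3,\qquad\gamma(0)=300\nu\big(3+(1+\nu)^2\big)\in(0.12,0.121).$$

Hence the equation $\alpha(1-\alpha)|n(r)|^2=3\gamma(r)^2$ has an analytic solution $\alpha(r)$ near $r=0$ with $\alpha(0)\in(0.99,1)$. Define the analytic curves

$$p_*(r):=(c(r),0,0),\qquad x_*(r):=\big(\alpha(r)n(r),\gamma(r)m,0\big)$$

in $Y$, and the functions

$$h_1(x):=[x_*(\varrho),x-p_*(\varrho)]\ \text{ with }\ \varrho:=9/y_1'-1,\qquad h_2(x):=[b,x''-b].$$

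The function $h_1$ is analytic for $y_1'$ near $9$. Neither function depends on $\xi$, and $\partial h_2/\partial y_1''=-900\nu\ne0$.

**Lemma 3.1 (properties of the two hypersurfaces).** *The following hold for all small $r\ge0$.*

**(i)** $\Pi_r\underline{a_0}=\Pi_ra_1=p_*(r)$, $\ h_1(p_*(r))=0$, *and* $\nabla h_1(p_*(r))=Hx_*(r)$.

**(ii)** $h_2(\Pi_rx_*(r))=0$, *and the coordinate $z''$ of $\Pi_rx_*(r)$ equals $3\gamma(0)r+O(r^2)$.*

**(iii)** *Let $Z\supset Y$ be a subspace, and let $p\in Z$ with $\underline p$ sufficiently close to $p_*(0)$. Then the least point $\hat x$ of $\{x\in Z\mid\langle\nabla h_1(p),x-p\rangle=0\}$ satisfies*

$$\hat x=x_*(r)+O\big(\|\underline p-p_*(r)\|\big)$$

*uniformly in $Z$, $p$, and $r$.*

**Proof.** We have $[n,\dot c]=0$ and $[n,c]=|n|^2$. Together with the equation for $\alpha$, this gives

$$[x_*(r),\dot p_*(r)]=0,\qquad[x_*(r),x_*(r)-p_*(r)]=0. \tag{3.2}$$

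The vector $(I+rH_0)c(r)$ has first two entries equal to $9$ and a nonnegative third entry. This proves the formulas for $\Pi_r$ in (i). The formula for $\nabla h_1$ follows from the first equality in (3.2).

The third entry of $(I+rH_0)^{-1}m$ is $3r+O(r^2)\ge0$. Hence the second block of $\Pi_rx_*(r)$ is $\gamma(r)(I+rH_0)^{-1}m$, which proves (ii).

To verify (iii), put $\zeta:=\|\underline p-p_*(r)\|$. By (i) and (3.2), $\langle\nabla h_1(p),x_*(r)-p\rangle=O(\zeta)$. The derivative $\partial h_1/\partial y_1'$ is close to $4\alpha(0)$. Changing the coordinate $y_1'$ therefore gives a point $\tilde x=x_*(r)+O(\zeta)$ in the affine set under consideration. Then

$$|\tilde x-\hat x|^2=\langle H\tilde x-\nabla h_1(p),\tilde x-\hat x\rangle=O(\zeta)|\tilde x-\hat x|,$$

which yields (iii). ∎

The open set

$$U:=\{u\mid 4<|u|<19,\ [a_0,u]>0\}$$

contains the segment $\Gamma:=\{p_*(0)+\xi e\mid0\le\xi\le9\}$ and the point $x_*(0)\notin\Gamma$. Choose an open Euclidean ball $U_2\subset U$ centered at $x_*(0)$ whose closure misses $\Gamma$. Next choose a convex open neighborhood $U_1\subset U\setminus U_2$ of $\Gamma$ so thin that:

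* $h_1$ is analytic around the closure of $U_1$, and $\partial h_1/\partial y_1'\ge1$ there;
* for $p\in U_1$, the point $\hat x$ of Lemma 3.1(iii) lies in the ball concentric with $U_2$ of half its radius.

Take smooth $[0,1]$-valued functions $\chi_1,\chi_2$ with compact supports in $U_1,U_2$ that equal $1$ near $\Gamma$ and near $x_*(0)$, respectively. Take a smooth $\chi_3\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define

$$\sigma_k(u):=k^{-3}\big(\chi_1(u)h_1(u)+\chi_2(u)\chi_3(kz'')h_2(u)\big),$$

$$Q(u):=\tfrac12\big(|u+e/10|^2-1\big),\qquad L(u):=-[a_0,u]-36,$$

where $z''$ is the corresponding coordinate of $u$. The $\mathcal C^2$ norm of $\sigma_k$ is $O(1/k)$, so $Q\pm\sigma_k$ are convex for large $k$.

We now repeat these functions on a sequence of scales. Put $s_k:=100^{-k}$ and $Rx:=(x'',x',\xi)$. Call $u:=s_k^{-1}R^kx$ the *level-$k$ coordinates* of $x$. Fix a large integer $k_0$. For $k\ge k_0$, take numbers $\eta_k,\varepsilon_k$ that are integer powers of $10^4$ and satisfy

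$$\eta_k\le s_k,\qquad\varepsilon_k\le s_k\eta_k,\qquad\eta_{k+1}\le s_k\varepsilon_k. \tag{3.3}$$

The three *pieces of level $k$* are

$$L_k(x):=\eta_ks_k^2L(u),\qquad Q_k^\pm(x):=\varepsilon_ks_k^2\big(Q(u)\pm\sigma_k(u)\big).$$

Write also $Q_k(x):=\varepsilon_ks_k^2Q(u)$. Let $g$ be the supremum of all the pieces, and let $g_0:=\sup_k\max\{L_k,Q_k\}\le g$. A piece is *active* at $x$ if its value there is $g(x)$. Our program, in the variable $X=(x,t)\in\mathbb R^8$, is

$$\text{minimize }\ t+\tfrac12|x|^2\quad\text{subject to}\quad x\in K,\ \ g(x)\le t. \tag{3.4}$$

All lower bounds imposed on $k_0$ below are independent of the coefficients in (3.3).

**Proposition 3.2 (active pieces and tilt stability).** *The following hold if $k_0$ is sufficiently large.*

**(i)** *The function $g$ is finite and convex, $g(0)=0$, and $g>0$ elsewhere. Near each $x\ne0$, it is the maximum of finitely many pieces.*

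**(ii)** *If a piece of level $k$ is active at $x\ne0$, then $|u|\ge0.9$ in level-$k$ coordinates. If also $k>k_0$, then $|u|\le120$. When $u\in U$, only $Q_k^\pm$ can be active, and $g_0(x)=Q_k(x)$.*

**(iii)** *The origin is the unique minimizer of (3.4), and it is tilt-stable.*

**Proof.** The pieces are convex, negative at $0$, and tend to zero locally uniformly as $k\to\infty$. For $x\ne0$, we have $Q_k(x)>0$ for large $k$. This proves (i).

A piece active at $x\ne0$ is positive there. Since $Q(u)>0$ implies $|u|>0.9$, and $L(u)>0$ implies $|u|>2$, the lower bound in (ii) follows. If $|u|>120$, then

$$Q_{k-1}(x)=\tfrac12\varepsilon_{k-1}s_k^2\big(|u+10e|^2-10^4\big)\ge\varepsilon_{k-1}|x|^2/20,$$

whereas the pieces of level $k$ are $O(\eta_k|x|^2)$. The upper bound follows from (3.3). The same argument applies to the functions defining $g_0$. On $U$, these bounds exclude all other levels, and $L<0$. This proves (ii).

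In particular, $g(x)=o(\|x\|^2)$, so $\partial g(0)=\{0\}$. For a tilt $(v,\omega)$ with $\omega<1$, the unique solution of the tilted problem is $(x,g(x))$, where

$$v\in Hx+(1-\omega)\partial g(x)+N_K(x).$$

Strong monotonicity gives $\|x\|\le\|v\|/\lambda_H$. Since $\partial g$ is locally bounded, it also gives Lipschitz dependence of $x$ on $(v,\omega)$ near zero. As $g$ is locally Lipschitzian, (iii) follows. ∎

It follows from (ii) that each piece $g_i$ of level $k$ active at a point $p\ne0$ near the origin satisfies

$$\|\nabla g_i(p)\|=O(\eta_k\|p\|). \tag{3.5}$$

Although $g$ has infinitely many pieces, finitely many smooth inequalities describe its epigraph.

**Proposition 3.3 (smooth descriptions of the feasible set).**

**(i)** *If $\eta_k=100^{-2k^2}$ and $\varepsilon_k=100^{-2k^2-2k}$, then $g$ is the maximum of six convex $\mathcal C^\infty$ functions.*

**(ii)** *If $M$ is strongly log-convex and $\mathcal C^M$ is not quasianalytic, then the cutoffs and coefficients can be chosen so that $g$ is the maximum of six functions of class $\mathcal C^M$.*

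**Proof.** The coefficients in (i) satisfy (3.3). Fix a smooth convex function $\vartheta$ with $\vartheta(s)=\max\{s,0\}$ for $s\notin(-1,1)$. It is nondecreasing and majorizes $\max\{s,0\}$. Let $\mathcal I$ be the set of even, or of odd, integers $k\ge k_0$. Let $(F_k)$ be either of the families $(Q_k)$ and $(L_k)$. Put

$$D_k:=F_k-F_{k+2},\qquad\tau_k:=\varepsilon_{k+2}s_k^2,\qquad F:=\sum_{k\in\mathcal I}\tau_k\vartheta(D_k/\tau_k).$$

Every term is convex because $D_k$ is convex. On a bounded set, a derivative of any fixed order of the $k$th term is at most $100^{-2k^2+O(k)}$, since $\eta_k/\tau_k=100^{O(k)}$. Hence $F$ is convex and $\mathcal C^\infty$. Telescoping gives $F\ge F_k$ for all $k\in\mathcal I$.

We claim that $F\le g_0$. Let $\ell(x):=|x|$ for the first family. For the second, let $\ell(x):=-[R^ka_0,x]/36$, which does not depend on $k\in\mathcal I$. In both cases $\ell(x)\le|x|$, and

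$$\ell(x)\le s_k/2\ \Longrightarrow\ D_k(x)\le-\tau_k,\qquad \ell(x)\ge2s_k\ \Longrightarrow\ D_k(x)\ge\tau_k.$$

If $D_k(x)\le-\tau_k$ for all $k\in\mathcal I$, then $F(x)=0\le g_0(x)$. Otherwise, take the least $k\in\mathcal I$ with $D_k(x)>-\tau_k$. Then $\ell(x)>s_k/2$, and the later terms of the series sum to $F_{k+2}(x)$. If $D_k(x)\ge\tau_k$, this gives $F(x)=F_k(x)$. If $D_k(x)<\tau_k$, it gives

$$F(x)\le\tau_k+F_{k+2}(x)=O(\eta_{k+2}|x|^2),$$

which is smaller than $\varepsilon_{k+1}|x|^2/4\le Q_{k+1}(x)$. This proves the claim. Thus $g_0$ is the maximum of the four functions $F$.

Replace each of the two functions $F$ built from $(Q_k)$ by the pair

$$F\pm\sum_{k\in\mathcal I}(Q_k^+-Q_k).$$

The added series converges with all its derivatives. Its terms are supported in the pairwise disjoint sets $s_kR^kU$. On the $k$th such set, $Q_k\le F\le g_0=Q_k$, so the new functions equal $Q_k^\pm$ there. Their Hessians are therefore positive-semidefinite everywhere. The maximum of the six resulting functions is $g$, which proves (i).

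For (ii), take all cutoffs in $\mathcal C^{(M)}$ by (F3). Let $\chi_0$ be a further $[0,1]$-valued cutoff that equals $1$ on $\{0.9\le|u|\le120\}$ and is supported in $\{1/2<|u|<200\}$. Multiply each piece of level $k>k_0$ by $\chi_0(s_k^{-1}R^kx)$. For level $k_0$, use instead a cutoff that equals $0$ for $|u|\le1/2$ and $1$ for $|u|\ge0.9$. Sum these products separately for each parity and each of the families $L_k,Q_k^+,Q_k^-$.

The terms of each sum have disjoint supports, so each sum is at most $g$. By Proposition 3.2(ii), the maximum of the six sums equals $g$. Each term with $k>k_0$ is its coefficient times a fixed compactly supported function in $\mathcal C^{(M)}$. Choose the coefficients successively, subject to (3.3), so that all derivatives $\partial^\alpha$ of this term are bounded by $2^{-k}M_{|\alpha|}$. Then the six sums belong to $\mathcal C^M$. ∎

In either case, (3.4) has six constraints of the form $f_i(x)\le t$ and the two constraints $z',z''\ge0$. This system has a strictly feasible point and satisfies MFCQ at every feasible point.

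## 4 Analysis of the Newton Steps

From now on, $\varphi$ corresponds to (3.4), with any coefficients satisfying (3.3). The parameter $r$ is sufficiently small. Constants in $O(\cdot)$ do not depend on $r$, the level, or the iterate.

Consider an iterate $X=(x,t)$ with $\|X\|\le r^2$. Put

$$(p,t_p):=P_r\varphi(X),\qquad\mu:=1+(t_p-t)/r.$$

The proximal mapping is nonexpansive and fixes the origin, so

$$|\mu-1|\le2\|X\|/r\le2r. \tag{4.1}$$

The number $\mu>0$ is the multiplier of the constraint $g(x)\le t$ in the proximal problem. Hence $t_p=g(p)$ and

$$x\in p+r\big(Hp+\mu\partial g(p)\big)+N_K(p).$$

By (3.5) and $\partial g(0)=\{0\}$, this gives $\|p-\Pi_0x\|=O(r\|p\|)$. Consequently,

$$p=\Pi_0x+O(r\|x\|),\qquad P_r\varphi(X)=0\iff p=0\iff\Pi_0x=0. \tag{4.2}$$

**Proposition 4.1 (description of a Newton step).** *Suppose that $\|X\|\le r^2$ and $p\ne0$. Then the next iterate $X^+=(x^+,t^+)$ is uniquely defined. Moreover, there are*

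* *a nonempty set $J$ of pieces active at $p$,*
* *a convex combination $G$ of the pieces in $J$, and*
* *a subspace $Z$ obtained by setting to zero some, possibly none, of those coordinates $z',z''$ that vanish at $p$,*

*such that, with $w:=x^+-p$ and*

$$Z_J:=\{d\in Z\mid\langle\nabla g_i(p)-\nabla g_l(p),d\rangle=0\ \text{ for all }g_i,g_l\in J\},$$

*we have*

$$p=\Pi_r\big(x-r\mu\nabla G(p)\big), \tag{4.3}$$

$$w\in Z_J,\qquad Hx^++\nabla G(p)+\mu\nabla^2G(p)w\perp Z_J,\qquad t^+=G(p)+\langle\nabla G(p),w\rangle. \tag{4.4}$$

**Proof.** Describe the feasible set near $(p,t_p)$ by the active pieces $g_i$ and the two sign constraints, and apply (2.1). For every multiplier, the components $\lambda_i$ belonging to the pieces sum to $\mu$. On $\mathcal K$, the subproblem minimizes over $(w,\omega)$ the maximum over $\Lambda$ of

$$\langle Hp,w\rangle+\omega+\tfrac12\Big\langle\Big(H+\sum_i\lambda_i\nabla^2g_i(p)\Big)w,w\Big\rangle. \tag{4.5}$$

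Since $\mu>0$, the coordinate $\omega$ is a linear function of $w$ on $\mathcal K$. The subproblem is therefore strongly convex, and its unique minimizer is its only stationary point.

By the minimax theorem, this point minimizes (4.5) over $\mathcal K$ for one fixed $\lambda\in\Lambda$. Put $G:=\mu^{-1}\sum_i\lambda_ig_i$. The multiplier equation gives (4.3).

Let $J$ consist of the active pieces with $\langle\nabla g_i(p),w\rangle=\omega$. Define $Z$ by those coordinates $z',z''$ that vanish at both $p$ and $w$. These tight constraints include all constraints with positive multipliers. Hence the solution can be moved slightly within $\mathcal K$ in both directions $\pm(d,\langle\nabla G(p),d\rangle)$ for every $d\in Z_J$. Differentiating (4.5) along these directions gives (4.4). ∎

The *level of the step* is the least level $k$ occurring in $J$. Call the step *admissible* if $\|X\|\le r^2$, $p\ne0$, and $k\ge1/r$. For each fixed $N$, the quantity $k^Ns_k$ is then uniformly small when $r$ is small.

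When discussing a step of level $k$, we express $x,p,w,x^+$ in level-$k$ coordinates. The quantities $t$ and $\|X\|$ remain unscaled. Since $R$ is orthogonal, commutes with $H$, and preserves $K$, relation (4.3) and the first two relations in (4.4) keep their form. The level-$k$ pieces become $\eta_kL$ and $\varepsilon_k(Q\pm\sigma_k)$.

Let $\hat x$ be the least point of $p+Z_J$, and let $\varepsilon_J$ be the largest coefficient of a piece in $J$. Testing the orthogonality relation in (4.4) with $w$ gives $w=O(1)$. Testing it with $x^+-\hat x$ then gives, for every admissible step,

$$x^+=\hat x+O(\varepsilon_J),\qquad t^+=O(\varepsilon_Js_k^2),\qquad\|X^+\|=O(s_k). \tag{4.6}$$

In particular, $\|X^+\|\le r^2$.

By Proposition 3.2(ii), the set $J$ contains only pieces of levels $k$ and $k+1$. Thus every admissible step has exactly one of the following types.

* **(A)** $J\subset\{Q_k^+,Q_k^-\}$, and either $J$ is a singleton or $\nabla\sigma_k(p)=0$.
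* **(B)** $J=\{L_k\}$.
* **(C)** $J$ consists of $L_k$ and at least one of $Q_k^\pm$.
* **(D)** $J$ contains a piece of level $k+1$.
* **(E)** $J=\{Q_k^+,Q_k^-\}$, $\nabla\sigma_k(p)\ne0$, and $p\in U_1$.
* **(F)** $J=\{Q_k^+,Q_k^-\}$, $\nabla\sigma_k(p)\ne0$, and $p\in U_2$.

For type (A), we have $Z_J=Z\ni p$, so $\hat x=0$. For types (E) and (F), we have $\sigma_k(p)=0$. A nonnegative cutoff has zero gradient wherever it vanishes, so the relevant cutoff is positive at $p$. Therefore, with $i=1$ and $i=2$, respectively,

$$h_i(p)=0,\qquad Z_J=Z\cap\{\nabla h_i(p)\}^\perp.$$

In all three cases, $e\in Z_J$ and $G=\varepsilon_k(Q+\beta\sigma_k)$ for some $\beta\in[-1,1]$. The orthogonality relation in (4.4) becomes

$$(1+\mu\varepsilon_k)Hx^++\frac{\varepsilon_k}{10}e+\varepsilon_k(1-\mu)Hp+\varepsilon_k\beta\big(\nabla\sigma_k(p)+\mu\nabla^2\sigma_k(p)w\big)\perp Z_J.$$

Since $He=e$ and $H\hat x\perp Z_J$, steps of types (A), (E), and (F) satisfy

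$$x^+=\hat x-\frac{\varepsilon_k}{10(1+\mu\varepsilon_k)}e+O\Big(\varepsilon_k|\mu-1|+\varepsilon_k|\beta|\big(\|\nabla\sigma_k(p)\|+\|\nabla^2\sigma_k(p)\|\big)\Big). \tag{4.7}$$

Call $X=(x,t)$ *aligned at level $k$* if $|t|\le s_k$ and the level-$k$ coordinates of $x$ lie within Euclidean distance $\varepsilon_ks_k$ of $a_0$ or $a_1$. The next result shows that every type of step leads to an aligned iterate.

**Proposition 4.2 (transitions between the types).** *Consider an admissible step of level $k$.*

**(i)** *A step of type (A) is followed by a step of type (B), whose level exceeds $k$ and depends only on $k$.*

**(ii)** *A step of type (B) produces an iterate that depends only on $k$ and is aligned at a level greater than $k$.*

**(iii)** *A step of type (C) or (D) begins a finite run of steps of these types, followed by a step of type (A) or (B). All these steps have level at least $k$.*

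**(iv)** *A step of type (E) is followed by a step of level $k$ and type (A) or (F).*

**(v)** *A step of type (F) produces an iterate aligned at level $k-1$.*

**Proof.** Denote by $p^+$ the $x$-component of the next proximal point.

For type (A), relations (4.1), (4.7), and $1/k\le r$ give $x^+=-\varepsilon_k(e/10+O(r))$. Define $l>k$ by $s_l=\varepsilon_ks_k/100$. By (4.2), the level-$l$ coordinates of $p^+$ are $-10e+O(r)$. Since $L(-10e)=54$, Proposition 3.2(ii) and (3.3) show that only $L_l$ is active there. This proves (i).

For type (B), we have $Z_J=Z$ and $p,a_0\in Z$. Thus (4.4) gives exactly

$$x^+=\eta_ka_0,\qquad t^+=\eta_ks_k^2L(\eta_ka_0).$$

Define $l>k$ by $s_l=\eta_ks_k$. The integers $l$ and $k$ have the same parity. Hence the level-$l$ coordinates of $x^+$ are $a_0$, and $|t^+|\le s_l$. This proves (ii).

For type (E), the choice of $U_1$, together with (4.2), (4.6), and $x_*(0)\in K$, gives $p^+\in U_2$. This proves (iv).

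For type (F), the coordinate $z''$ of $p$ exceeds $1/k$, so $Z$ places no restriction on that coordinate. The least point $(0,b,0)$ of $\{h_2=0\}$ therefore belongs to $Z$ and equals $\hat x$. Its level-$(k-1)$ coordinates are $a_1$. Now (v) follows from (4.6) and $\varepsilon_k\le s_ks_{k-1}\varepsilon_{k-1}$.

It remains to verify (iii). We use the following observation. If

$$Z_J=\{d\in Z\mid[n_i,d]=0\text{ for all }i\}\quad\text{with}\quad n_i\in\mathbb Rp+Y\subset Z,$$

then $\hat x$ is the $[\cdot,\cdot]$-orthogonal projection of $p$ onto the span of the vectors $n_i$.

*Type (C).* Equality of the active pieces gives $L(p)=O(s_k)$, so $\sigma_k$ vanishes near $p$. The observation applies to the single vector $a_0+(\varepsilon_k/\eta_k)(p+e/10)$. Since $[a_0,p]=-36+O(s_k)$, we obtain

$$\hat x=-a_0/9+O(s_k).$$

The point $-a_0/9$ belongs to $K$, so $|p^+|=2+O(r)$. The next step therefore has level $k$ and type (A), (B), or (C).

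*Type (D).* Here $0.9\le|p|\le1.2$. Thus $L_k$ is inactive, and the perturbations $\sigma_k,\sigma_{k+1}$ play no role near $p$. In level-$k$ coordinates, the possible lower pieces are

$$\frac{\varepsilon_{k+1}}2\big(|u+e/1000|^2-10^{-4}\big),\qquad\frac{\eta_{k+1}}{100}\big(-[Ra_0,u]-0.36\big).$$

Equality of one of them with $\varepsilon_kQ$ gives $|p+e/10|=1+O(s_k)$ and supplies a vector

$$n_1=p+e/10+O(s_k),\qquad n_1\in(1+O(s_k))p+Y.$$

Consequently, $|n_1|=1+O(s_k)$ and $[n_1,p]\ge0.9-O(s_k)$. If both lower pieces occur in $J$, their equality supplies a second vector

$$n_2=Ra_0/18+O(s_k),\qquad n_2\in O(s_k)p+Y.$$

Up to errors $O(s_k)$, it satisfies $|n_2|=1$, $[n_2,p]=-0.02$, and $[n_1,n_2]=0.03$.

In either case, the coefficient of $n_1$ in $\hat x$ exceeds $0.89$, and the coefficient of $n_2$, if present, is bounded. Thus $\hat x$ is a positive multiple of $p$ plus a vector of $Y$, and so $\hat x\in K$. Moreover, $0.89\le|\hat x|\le|p|$, which gives $0.8\le|p^+|\le1.3$. The next step is therefore of type (D) and level $k$, of type (C) and level $k+1$, or of type (A) or (B) and level at least $k$.

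For both types (C) and (D), we have found $\tilde x\in K$ with $x^+=\tilde x+O(s_k)$ and $|\tilde x|\le|p|+O(s_k)$. Relations (3.1), (3.5), and (4.3) yield

$$|p^+|\le(1+r\lambda_H)^{-1/2}|p|+O(s_k)\le(1-r\lambda_H/4)|p|,$$

because $s_k/r\le ks_k$ is small. On the other hand, a run of such steps stays at levels $k$ and $k+1$, where $|p|$ is bounded away from zero. The run is therefore finite, which proves (iii). ∎

We next follow an aligned iterate through two steps.

**Proposition 4.3 (expansion from aligned iterates).** *Let $X$ be aligned at level $k\ge1/r$. Then the next two steps are admissible and have level $k$. The first has type (E), and the second has type (A) or (F). The second step has type (F) if $kr\ge7$, and type (A) if $kr\le2$.*

**Proof.** Write $\varepsilon:=\varepsilon_k$ and $\bar r:=r(1+\varepsilon)$. In both steps we will have $\|X\|=O(s_k)$ and $p\in U$. Thus $\mu-1=O(ks_k)$ by (4.1), and $G=\varepsilon(Q+\beta\sigma_k)$ with $|\beta|\le1$. Since only active pieces enter $G$, we have $\beta\sigma_k(p)\ge0$. If $|\beta|<1$, both pieces belong to $J$.

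**Claim.** *Let $\varepsilon ks_k\le\zeta\le\varepsilon k^2s_k$. Suppose that $\sigma_k=k^{-3}h_i$ near $p$, that $\underline x=\tilde x+O(\zeta)$, and that $\underline p$ and $\tilde p:=\Pi_{\bar r}\tilde x$ belong to $U_i$, with $h_i(\tilde p)=0$. Then*

$$\underline p=\tilde p+O(\zeta),\qquad\varepsilon k^{-3}\beta=O(k\zeta),\qquad|\beta|<1.$$

To prove the claim, put $\kappa:=r\mu\varepsilon k^{-3}$ and $\Delta:=\underline p-\tilde p$. Omitting the coordinate $\xi$ from (4.3), we obtain

$$\tilde x-\kappa\beta\nabla h_i(p)+O(\zeta)\in(I+\bar rH)\underline p+N_K(\underline p),\qquad\tilde x\in(I+\bar rH)\tilde p+N_K(\tilde p). \tag{4.8}$$

Monotonicity of $N_K$ gives

$$\|\Delta\|^2\le O(\zeta)\|\Delta\|-\kappa\beta\langle\nabla h_i(p),\Delta\rangle.$$

Here $\langle\nabla h_i(p),\Delta\rangle=h_i(p)+O(\|\Delta\|^2)$ and $\beta h_i(p)\ge0$. Since $\kappa$ is small, it follows that $\Delta=O(\zeta)$.

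Now compare the two relations in (4.8) in the coordinate $y_1'$ if $i=1$, and in $y_1''$ if $i=2$. Normal vectors to $K$ vanish in this coordinate, while the corresponding derivative of $h_i$ is bounded away from zero. Hence $\kappa\beta=O(\zeta)$. As $r\ge1/k$, we get $\varepsilon k^{-3}\beta=O(k\zeta)$ and $\beta=O(k^6s_k)$. This proves the claim.

*The first step.* By (4.2), the point $p$ lies within $O(r)$ of an endpoint of $\Gamma$. Thus $\sigma_k=k^{-3}h_1$ near $p$. By Lemma 3.1(i), the claim applies with $\zeta=\varepsilon ks_k$, with $\tilde x=\underline{a_0}$ or $a_1$, and with $\tilde p=p_*(\bar r)$. The step therefore has type (E). Lemma 3.1(iii) and (4.7) give

$$\underline{x^+}=x_*(\bar r)+O(\varepsilon k^2s_k),\qquad x^+=x_*(r)+O(\varepsilon). \tag{4.9}$$

*The second step.* By Proposition 4.2(iv), this step has level $k$ and type (A) or (F). By (4.3) and (4.9), its proximal point is

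$$p=\Pi_rx_*(r)+O(\varepsilon).$$

Thus $\chi_2=1$ near $p$. By Lemma 3.1(ii), the coordinate $z''$ of $p$ lies in $(0.3r,0.4r)$.

If $kr\le2$, then $kz''<1$, so $\sigma_k$ vanishes near $p$ and the step has type (A). If $kr\ge7$, then $kz''>2$, so $\sigma_k=k^{-3}h_2$ near $p$. By (4.9) and Lemma 3.1(ii), the claim applies with $\tilde x=x_*(\bar r)$ and $\zeta=\varepsilon k^2s_k$. The step then has type (F). ∎

## 5 Repelling Tilt-Stable Minimizers

We can now prove the main result.

**Theorem 5.1 (a tilt-stable minimizer that repels the Newton algorithm).** *There is a program in $\mathbb R^8$ with a convex quadratic objective and eight convex $\mathcal C^\infty$ inequality constraints such that:*

**(i)** *The Slater condition holds, and the origin is the unique minimizer and is tilt-stable.*

**(ii)** *For some $r_0>0$, the origin repels Algorithm 2.1 for every $r\in(0,r_0]$.*

**(iii)** *The starting points in $\mathbb B_\delta(0)$ excluded in Definition 2.2 lie in a three-dimensional subspace independent of $r$.*

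*Furthermore, let $M$ be strongly log-convex with $\mathcal C^M$ non-quasianalytic. Then there is a program with the same objective, a convex feasible set, and eight possibly nonconvex $\mathcal C^M$ inequality constraints for which (i)–(iii) hold with MFCQ in place of the Slater condition.*

**Proof.** Take (3.4) with either description from Proposition 3.3. Assertion (i) was verified in Section 3. Choose $r_0$ so small that the results of Section 4 apply, and fix $r\in(0,r_0]$. By Proposition 3.2(ii), there is $\delta\in(0,r^2]$ such that

$$\text{every piece active at a point }p\text{ with }0<\|p\|\le\delta\text{ has level greater than }7/r. \tag{5.1}$$

By (4.2), a point $X_0=(x,t)\in\mathbb B_\delta(0)$ satisfies $P_r\varphi(X_0)=0$ exactly when $\Pi_0x=0$. Only the coordinates $z',z'',t$ can then be nonzero. This proves (iii).

Take any other $X_0\in\mathbb B_\delta(0)$. By nonexpansiveness of $P_r\varphi$ and (5.1), the first step is admissible and has level greater than $7/r$. Proposition 4.2 shows that finitely many admissible steps lead to an iterate aligned at a level greater than $7/r-1\ge1/r$.

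Consider any iterate aligned at a level $k\ge1/r$. Propositions 4.2 and 4.3 leave two possibilities.

**(a)** The next steps have types (E), (F). Then $k>2/r$, and the resulting iterate is aligned at level $k-1\ge1/r$.

**(b)** The next steps have types (E), (A), (B). Then $k<7/r$. The resulting iterate depends only on $k$ and is aligned at a level greater than $k$.

By induction, all steps are admissible, so the sequence is uniquely defined and never stops. Possibility (a) lowers the level, and hence (b) occurs infinitely often. Only finitely many integers lie in $[1/r,7/r)$. Two occurrences of (b) therefore produce the same iterate, and the sequence is eventually periodic.

Its cycle contains a step of level less than $7/r$. By (5.1) and nonexpansiveness of $P_r\varphi$, the iterate from which that step is taken lies outside $\mathbb B_\delta(0)$. This proves (ii). ∎

The theorem also rules out the chain rule discussed in [12] under the Slater condition.

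**Corollary 5.2 (failure of the semismooth\* chain rule).** *For the convex $\mathcal C^\infty$ program of Theorem 5.1, the mapping $N_\Omega$ is not semismooth\* at $(0,-\nabla\psi(0))$, although $N_\Theta$ with $\Theta=\mathbb R^8_-$ is semismooth\* at every point of its graph.*

**Proof.** The graph of $N_\Theta$ is a finite union of convex polyhedra, so [6, Proposition 3.5] applies. If $N_\Omega$ had the stated property, then $\partial\varphi=\nabla\psi+N_\Omega$ would be semismooth\* at $(0,0)$ by [6, Proposition 3.6]. By [12, Theorem 6.2], the graphical derivative-based Newton method for $e_r\varphi$ would then converge locally for all small $r$. As shown in [12, Section 7], this method coincides with Algorithm 2.1 here, which contradicts Theorem 5.1. ∎

**Remark 5.3 (the restriction to small parameters).** An upper bound on $r$ in Theorem 5.1 is necessary. For the convex problem (3.4), let $\kappa$ be a Lipschitz constant of $(\partial\varphi)^{-1}$ around zero. In the notation of Algorithm 2.1, the pair $(w_j,-v_j)$ is tangent to the graph of $\partial\varphi$ at $(p_j,v_j)$; see [12, Section 7]. Near the solution, both $\|p_j\|$ and $\|w_j\|$ are therefore at most $\kappa\|v_j\|$. Since $\|v_j\|\le\|x_j\|/r$, we get

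$$\|x_{j+1}\|\le(2\kappa/r)\|x_j\|.$$

Thus the algorithm converges locally when $r>2\kappa$. The range covered by Theorem 5.1, namely all sufficiently small $r$, is the one considered in [12, Theorem 7.6].

## 6 Convergence without Nondegeneracy in Denjoy–Carleman Classes

We conclude by determining the classes of data in which nondegeneracy can be dropped. The positive implication below combines known results from [2, 12, 17]. The new part is the converse, which holds even for a very weak form of convergence.

Recall that the constraints in (1.1) are *metrically subregular* at $\bar x$ if $\operatorname{dist}(x;\Omega)=O(\operatorname{dist}(f(x);\Theta))$ near $\bar x$. This property follows from MFCQ.

**Theorem 6.1 (characterization by quasianalyticity).** *For a strongly log-convex sequence $M$, the following are equivalent.*

**(i)** *The class $\mathcal C^M$ is quasianalytic.*

**(ii)** *Whenever (1.1) has $\mathcal C^M$ data, a polyhedral convex set $\Theta$, and a tilt-stable local minimizer at which the constraints are metrically subregular, Algorithm 2.1 converges locally and superlinearly to that minimizer for all sufficiently small $r>0$.*

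**(iii)** *Whenever a program has a convex quadratic objective, a convex feasible set given by finitely many $\mathcal C^M$ inequalities, and a tilt-stable minimizer $\bar x$ satisfying MFCQ, there are arbitrarily small $r>0$ with the following property. Every neighborhood of $\bar x$ contains a set of positive Lebesgue measure from which Algorithm 2.1 converges to $\bar x$.*

**Proof.** Assume (i), and take a problem as in (ii). By (F1), the function $\varphi$, restricted to a small box around the minimizer $\bar x$, is definable in an o-minimal structure. It is continuously prox-regular at $\bar x$ for $0$ by metric subregularity; see the proof of [12, Proposition 7.4].

For small $r$, the envelope $e_r\varphi$ is therefore of class $\mathcal C^{1,1}$ near $\bar x$ and has $\bar x$ as a tilt-stable minimizer, by [12, Proposition 6.1 and Claim 1 in the proof of Theorem 6.2]. Its gradient is definable and hence semismooth by (F2). Now [12, Theorem 5.4] gives local superlinear convergence of the graphical derivative-based Newton method for $e_r\varphi$. Since $\Theta$ is polyhedral, [12, Propositions 7.1 and 7.4] apply, so Algorithm 2.1 is well-defined and coincides with that method. This proves (ii).

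Implication (ii)$\Rightarrow$(iii) is immediate. If $\mathcal C^M$ is not quasianalytic, the last assertion of Theorem 5.1 provides a program that violates (iii). Hence (iii)$\Rightarrow$(i). ∎

In particular, MFCQ can replace nondegeneracy for analytic nonlinear programs, but not for programs of any Gevrey order $s>1$.

Finally, let us delimit the negative result. It concerns Algorithm 2.1 as formulated in [12], with exact computations, unit steps, and a fixed parameter. The radius $\delta$ obtained in the proof is exponentially small in $1/r$, so the obstruction is to local convergence theorems rather than to finite-precision performance. We make no claim about variants with a line search or varying parameters, about arbitrary selections in the coderivative-based algorithm of [12], or about minimality of the dimension and the number of constraints.
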